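# Variance and Operator Inequalities of All Orders, with Applications to the Efficiency of Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a multivariate normal prior and a log-concave likelihood function, the bound of the posterior variance by the prior variance is shown to be the first term of a series inequality. The posterior mean squared errors of best polynomial approximation, summed over all degrees, are at most the Dirichlet energy. The constant is one in every dimension, and equality holds for every function when there are no data. A reverse inequality is proved when the data precision is bounded above.

These results place the transition operator of the two-block Gibbs sampler for a hierarchical model between two explicit operators with Gaussian spectra, in the positive semi-definite order. Asymptotic variances are thereby bounded on both sides by formulas that are exact for normal data. Extensions cover log-concave hyperpriors and samplers with any number of blocks. In dimension two or more, the variance inequality is also shown to characterize the normal prior.

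**Keywords:** Gibbs sampler; log-concavity; Brascamp–Lieb inequality; orthogonal polynomials; asymptotic variance

## Introduction

This paper asks in what sense a Gibbs sampler for a posterior density is controlled by the same sampler applied to the prior. For hierarchical models with normal priors and log-concave likelihood functions, Nygren [1] compares finite matrices. He bounds the posterior variance-covariance matrix by that of the prior, and a matrix of squared correlations between the blocks by its prior counterpart. These matrices describe how the sampler acts on linear functions. We prove a comparison for all square integrable functions at once.

Our main result is a variance inequality. Let $\beta$ have a normal prior with variance-covariance matrix $\Sigma$ and a log-concave likelihood function. We show that

$$\sum_{k=0}^{\infty}\ \min_{\deg p\le k}E\big[(u(\beta)-p(\beta))^2\mid \mathbf y\big]\ \le\ E\big[\nabla u(\beta)^T\Sigma\,\nabla u(\beta)\mid\mathbf y\big],\tag{1}$$

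where each minimum is over polynomials. Keeping only the term $k=0$ gives the inequality of Brascamp and Lieb [2] for such posteriors. Taking $u$ linear then gives Theorem 1 of [1].

The terms in (1) decrease, so term $k$ is at most $1/(k+1)$ times the right side. Approximation at this Gaussian rate was recently announced by Bizeul and Klartag, and is proved in [3, 4]. Those bounds control one term at a time, and their sum diverges. The difference between the two kinds of estimate is emphasized, for the double exponential density, in [5]. To our knowledge the summed inequality (1) is new. It says that the Langevin operator of the posterior dominates the operator that multiplies each orthogonal polynomial by its degree. It therefore also strengthens the eigenvalue comparison of Milman [6] to an inequality between operators.

Our second result carries this ordering over to the two-block Gibbs sampler. Its transition operator is bounded above by an operator that has the eigenvalues of the prior sampler and has posterior orthogonal polynomials as eigenfunctions. A matching lower bound holds when the data precision is bounded above. A comparison of eigenvalues does not identify which posterior expectations are hard to estimate. The operator ordering does, since it bounds the asymptotic variance separately for each function.

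We first state the general inequalities. We then describe the model and bound its transition operator. A section on correlation structures treats non-normal hyperpriors and more than two blocks. The longer proofs are in three appendices.

## Main Theorems

Fix $A=\mathrm{diag}(a_1,\dots,a_d)$ with all $a_i>0$, and let $\gamma=N(0,A^{-1})$. Any nondegenerate normal prior becomes $\gamma$ after an affine change of variables, so $A$ may be chosen to suit the application.

Give the monomial $x^\alpha$ the *weight* $\sum_i a_i\alpha_i$. List the monomials as $x^{\alpha(0)},x^{\alpha(1)},\dots$ in order of weight, breaking ties arbitrarily. Denote their weights by $0=\ell_0<\ell_1\le\ell_2\le\cdots$, and put

$$\mathcal V_j=\mathrm{span}\{x^{\alpha(0)},\dots,x^{\alpha(j)}\}.$$

Let $\pi$ be a probability measure with a log-concave density. It has exponential moments, so polynomials are dense in $L^2(\pi)$. The Gram–Schmidt procedure turns the list of monomials into an orthonormal basis $p_0,p_1,\dots$ of $L^2(\pi)$. We write

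$$c_j(u)=\int u\,p_j\,d\pi,\qquad \mathcal E(u,v)=\int\nabla u\cdot\nabla v\,d\pi,\qquad\mathcal E(u)=\mathcal E(u,u).$$

Log-concave functions need not be smooth and may vanish outside a convex set.

### Variance Inequalities

**Theorem 1** *Let $\pi=f\gamma$ be a probability measure with $f$ log-concave. Then every continuously differentiable $u\in L^2(\pi)$ satisfies*

$$\sum_{j\ge0}\ell_j\,c_j(u)^2\ \le\ \mathcal E(u).\tag{2}$$

*Proof* See Appendix A. □

For $\pi=\gamma$ the $p_j$ are Hermite polynomials and (2) is an equality. Hence no weight in (2) can be increased.

The proof moves $\pi$ to $\gamma$ along the heat flow transport of Kim and Milman [7]. The energy of a transported function decreases along this flow, a fact that Klartag and Putterman [8] used to compare spectra. The difficulty is that the orthogonal polynomials also move, and the left side of (2) can change in either direction. We express that change exactly through the energies of reflections of $u$ in the spaces $\mathcal V_j$. These reflections leave the left side of (2) unchanged, which leads to a maximum principle for the difference between the two sides.

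**Corollary 1** *Inequality (1) holds for every continuously differentiable $u$ with finite posterior variance.*

*Proof* Standardize the prior and take $A=I$, so that weight equals degree. The left side of (1) counts $c_j(u)^2$ once for each integer $k$ with $0\le k<\ell_j$. □

An upper bound on the precision reverses the inequality.

**Theorem 2** *Let $\pi$ have density $e^{-V}$, where both $V$ and $\frac12x^TAx-V$ are convex on $\mathbf R^d$. Then every polynomial $u$ satisfies*

$$\mathcal E(u)\ \le\ \sum_{j\ge0}\ell_j\,c_j(u)^2 .$$

*Proof* See Appendix A. □

In particular, if the posterior precision lies between $\Sigma^{-1}$ and $\kappa\Sigma^{-1}$, the two sides of (1) agree on polynomials to within a factor $\kappa$ in every dimension.

Example 1 of [1] shows that log-concavity cannot simply be dropped. In fact each of the two hypotheses behind (1) forces the other, already for linear $u$.

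**Theorem 3**

1. *Let a prior on $\mathbf R^d$, $d\ge2$, have a finite nonsingular variance-covariance matrix $\Sigma$. If $Var(\beta\mid\mathbf y)\le\Sigma$ for every bounded positive log-concave likelihood function, then the prior is normal.*
2. *Let $f\not\equiv0$ be a bounded continuous likelihood function. If $Var(\beta\mid\mathbf y)\le\Sigma$ for every normal prior $N(\nu,\Sigma)$, then $f$ is log-concave.*

*Proof* See Appendix A. □

### Operator Inequalities

Let $\xi_t$ be the Ornstein–Uhlenbeck process $d\xi_t=-A\xi_t\,dt+\sqrt2\,dB_t$. It is reversible with respect to $\gamma$, and

$$\xi_t\mid\xi_0\ \sim\ N\big(e^{-tA}\xi_0,\ A^{-1}(I-e^{-2tA})\big).\tag{3}$$

The pair $(\xi_0,\xi_1)$ will represent the two blocks of the sampler.

**Theorem 4** *Let $\xi_0$ have a log-concave law $\pi=f\gamma$, and let $\varphi\in L^2(\pi)$. If $f$ is log-concave, then*

$$E\big[E[\varphi(\xi_0)\mid\xi_1]^2\big]\ \le\ \sum_{j\ge0}e^{-2\ell_j}c_j(\varphi)^2 .$$

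*If $f$ is positive and log-convex, the reverse inequality holds.*

*Proof* See Appendix B. □

When both ends carry a log-concave factor, we obtain a bound on determinants.

**Theorem 5** *Let $(x,x')$ have density $f(x)g(x')$ with respect to the stationary law of $(\xi_0,\xi_1)$, where $f$ and $g$ are log-concave. Let $\varphi_0(x),\dots,\varphi_k(x)$ be orthonormal, and put $\psi_i=E[\varphi_i(x)\mid x']$. Then*

$$\det\big(E[\psi_i\psi_l]\big)_{i,l=0}^k\ \le\ e^{-2(\ell_0+\dots+\ell_k)} .$$

*Proof* See Appendix B. □

## A Model and A Sampler

We keep the notation of [1].

1. $\beta\in\mathbf R^{m_1}$ and $\mu\in\mathbf R^{m_2}$ are the two blocks.
2. $X$ is an $m_1\times m_2$ design matrix of any rank $d\ge1$.
3. $P$ and $P_0$ are known positive definite precision matrices, and $\tilde P_0=P_0+X^TPX$.

**Definition 1** *The hierarchical model has priors $\mu\sim N(\nu,P_0^{-1})$ and $\beta\mid\mu\sim N(X\mu,P^{-1})$, and likelihood function $f(\mathbf y|\beta)$.*

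**Assumption 1** *The function $f(\mathbf y|\cdot)$ is log-concave and is positive on a set of positive measure.*

This assumption is in force from now on. A log-concave function lies below the exponential of an affine function, so the posterior is proper.

**Definition 2** *Let $M$ be positive semi-definite and put $h_M(\beta)=f(\mathbf y|\beta)e^{\beta^TM\beta/2}$. We call $M$ a lower bound matrix if $h_M$ is log-concave, and an upper bound matrix if $h_M$ is positive and log-convex. Such matrices are denoted $P^D_{LB}$ and $P^D_{UB}$.*

One can always take $P^D_{LB}=0$. Statements involving $P^D_{UB}$ apply whenever such a matrix exists.

**Definition 3** *The two-block Gibbs sampler draws $\beta^k$ from the posterior conditional law given $\mu^{k-1}$, and then $\mu^k$ from the posterior conditional law given $\beta^k$.*

Define $T\varphi=E[\varphi(\beta)\mid\mu,\mathbf y]$, an operator between the $L^2$ spaces of the two posterior marginals. The chain $(\beta^k)$ has transition operator $K=T^*T$, and the chain $(\mu^k)$ has transition operator $TT^*$ [9]. When $K$ is compact we denote its eigenvalues by $1=\lambda_0\ge\lambda_1\ge\cdots$. The nonzero eigenvalues are the same for both chains.

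For normal data and certain other conjugate models, these operators have polynomial eigenfunctions and can be diagonalized exactly [10, 11]. For log-concave data, geometric convergence is known, with rates that are sharp in normal examples. See [12] for the proximal sampler and [13] for random scans. Those results concern the worst function, whereas ours keep track of every function.

## Bounds for the Operator Associated with the Transition Kernel

### Additional Definitions

**Definition 4** *For a positive semi-definite $M$, the squared correlation matrix is*

$$\mathcal P(M)=\tilde P_0^{-1}X^TP(P+M)^{-1}PX .$$

*Let $\theta_1\ge\dots\ge\theta_{m_2}$ be its eigenvalues, with eigenvectors satisfying $w_i^T\tilde P_0w_l=\delta_{il}$. The canonical variates are $s_i=w_i^TX^TP\beta$.*

For $M=P^D_{LB}$ this matrix is similar to the one in Lemma 9 of [1]. We have $0<\theta_i<1$ for $i\le d$. For $i>d$ we have $\theta_i=0$ and $s_i=0$. We apply the earlier notation with $a_i=-\frac12\log\theta_i$ for $i\le d$.

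**Definition 5** *Let $r_j(M)=e^{-2\ell_j}$, so that $r_0(M)\ge r_1(M)\ge\cdots$ lists all products $\theta_1^{\alpha_1}\cdots\theta_d^{\alpha_d}$. Let $p_j^M(\beta)$ be obtained by orthonormalizing the monomials $s^{\alpha(j)}$ under the posterior. The comparison operator is*

$$\Gamma_M\varphi=\sum_{j\ge0}r_j(M)\,E[\varphi\,p^M_j\mid\mathbf y]\;p^M_j .$$

### The Operator Bound

The following equivalence connects the sampler with (3). It allows an extra factor in the prior for $\mu$, which will be needed later.

**Lemma 1** *Multiply the prior density of $\mu$ by a log-concave function $g$ that is not almost everywhere zero. Let $M$ be a lower or an upper bound matrix. There are $x,x'\in\mathbf R^d$, with each $x_i$ a nonconstant affine function of $s_i$ and $x'$ an affine function of $\mu$, such that under the posterior:*

1. *$\beta\to x\to x'\to\mu$ is a Markov chain.*
2. *$(x,x')$ has density $\tilde f(x)\tilde g(x')$ with respect to the stationary law of $(\xi_0,\xi_1)$.*
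3. *$\tilde g$ is log-concave, and equals $1$ if $g$ is constant.*
4. *$\tilde f$ is log-concave for a lower bound matrix, and is positive and log-convex for an upper bound matrix.*

*Proof* See Appendix C. □

**Theorem 6** *In the positive semi-definite order on square integrable functions of $\beta$,*

$$\Gamma_{P^D_{UB}}\ \le\ K\ \le\ \Gamma_{P^D_{LB}}.\tag{4}$$

*Proof* Apply Lemma 1 with $g=1$, and put $\bar\varphi(x)=E[\varphi(\beta)\mid x,\mathbf y]$. The Markov property gives $T\varphi=E[\bar\varphi(x)\mid x',\mathbf y]$. The law of $x$ is log-concave, being an affine image of the posterior.

Affine changes of the individual coordinates preserve each space $\mathcal V_j$. Hence $p_j^M=\pm p_j(x)$ and $E[\varphi\,p_j^M\mid\mathbf y]=\pm c_j(\bar\varphi)$. Since $\langle\varphi,K\varphi\rangle=\|T\varphi\|^2$, both inequalities follow from Theorem 4. □

For normal data with precision $M$, the matrix $M$ is both a lower and an upper bound matrix, so $K=\Gamma_M$. Both inequalities in (4) are therefore sharp. In particular, the numbers $r_j(0)$ are the nonzero eigenvalues of the sampler applied to the prior.

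### Properties Following from Theorem 6

For a square integrable function $h(\mu)$, let $\sigma^2(h)=\lim_n n\,Var\big(n^{-1}\sum_{k=1}^nh(\mu^k)\big)$ be its asymptotic variance under the stationary chain.

**Corollary 2**

1. *For every such $h$ we have $v_{P^D_{UB}}(h)\le\sigma^2(h)\le v_{P^D_{LB}}(h)$, where*
$$v_M(h)=Var(h\mid\mathbf y)+2\sum_{j\ge1}\frac{Cov\big(h(\mu),p_j^M(\beta)\mid\mathbf y\big)^2}{1-r_j(M)} .$$
2. *$K$ is compact, and $r_j(P^D_{UB})\le\lambda_j\le r_j(P^D_{LB})$ for every $j$.*
3. *Take $M=P^D_{LB}$. Let $\hat\lambda_0\ge\dots\ge\hat\lambda_n$ be the eigenvalues of the matrix of stationary moments $E[p_i^M(\beta^0)p_l^M(\beta^1)]$, $0\le i,l\le n$. Then*
$$\hat\lambda_j\le\lambda_j\le\hat\lambda_j+r_{n+1}(M)\qquad(j\le n).$$

*Proof* Center $h$. Its autocovariance at lag $k\ge1$ is $\langle T^*h,K^{k-1}T^*h\rangle$, so

$$\sigma^2(h)=\|h\|^2+2\langle T^*h,(I-K)^{-1}T^*h\rangle .$$

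On centered functions all three operators in (4) have norm less than one, so (4) implies the same ordering of the operators $(I-\,\cdot\,)^{-1}$. The function $T^*h$ depends only on the canonical variates and can be expanded in the $p_j^M$. This gives item 1.

Item 2 follows from (4) and the min-max principle.

For item 3, let $\Pi$ project onto the span of $p_0^M,\dots,p_n^M$, and write $TT^*=T\Pi T^*+T(I-\Pi)T^*$. The first term has the same nonzero eigenvalues as $\Pi K\Pi$. The second is positive semi-definite, with norm $\|(I-\Pi)K(I-\Pi)\|\le r_{n+1}(M)$. Weyl's inequality completes the proof. □

Thus finitely many moments determine the actual convergence rate, with an error bounded in advance.

## Correlation Structure Inequalities

### Log-Concave Hyperpriors

The determinant $|I-\mathcal P|$ is interpreted in [1] as a squared correlation distance. It turns out to control all of the dependence between the blocks, even when neither conditional law is normal.

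**Theorem 7** *Multiply the prior density of $\mu$ by a log-concave function as in Lemma 1, and let $M=P^D_{LB}$. Then $K$ is compact, and for all $n\ge0$ and $k\ge1$,*

$$\prod_{j=0}^n\lambda_j\le\prod_{j=0}^nr_j(M),\qquad \sum_{j\ge0}\lambda_j^k\le\frac1{|I-\mathcal P(M)^k|}.\tag{5}$$

*Proof* See Appendix C. □

The sum $\sum_{j\ge1}\lambda_j$ is the $\chi^2$ divergence of the joint posterior from the product of its marginals. With $M=0$, (5) says that this measure of dependence never exceeds its value under the normal prior. Likewise, $\sum_{j\ge1}\lambda_j^{2k}$ is the $\chi^2$ distance from stationarity after $k$ steps, averaged over starting points drawn from the posterior.

**Example 1** *Let $P=I$ and let $f(\mathbf y|\cdot)$ be the indicator of an orthant. This gives the probit sampler of Albert and Chib [14]. Give the coefficients an elastic net prior, or a normal prior restricted to a convex set with interior, with quadratic part $P_0$. For every design and every data set, the sampler is trace class with*

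$$\mathrm{Tr}\,K\le|I+P_0^{-1}X^TX|.$$

*Chakraborty and Khare [15] obtained a finite trace for unrestricted normal priors and full rank designs. They required either that the eigenvalues of $P_0^{-1/2}X^TXP_0^{-1/2}$ be below $7/2$ or that $XP_0^{-1/2}$ be rectangular diagonal.*

### More Than Two Blocks

Let $x=(x_1,\dots,x_m)$ have a nondegenerate normal prior and likelihood function $\prod_if_i(x_i)$, with each $f_i$ satisfying Assumption 1. This covers hierarchies of any depth and latent Gaussian fields. Let $E_i$ denote posterior expectation given all blocks except block $i$, and put $H=\sum_i(I-E_i)$. The random scan sampler has transition operator $I-H/m$. Its $j$th relaxation time, counted in sweeps of $m$ updates, is $\tau_j$, where

$$\frac1{\tau_j}=\inf_{\dim F=j+1}\ \sup_{u\in F,\ \|u\|=1}\langle u,Hu\rangle\qquad(j\ge1).$$

Affine changes within blocks do not affect the sampler. We may therefore assume that the prior is centered and that its precision matrix $\Lambda$ has identity diagonal blocks. Let $a_1\le\dots\le a_d$ be the eigenvalues of $\Lambda$, so that $a_1\le1$. Define $\ell_j$ and $c_j$ in orthonormal coordinates that diagonalize $\Lambda$.

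**Theorem 8** *Every square integrable $u$ satisfies*

$$\langle u,Hu\rangle\ \ge\ \sum_{j\ge1}\frac{\ell_j}{\ell_j+1-a_1}\,c_j(u)^2 .\tag{6}$$

*Consequently $\tau_j\le\tau_j^{\mathrm{prior}}+1$ for every $j\ge1$, where $\tau_j^{\mathrm{prior}}$ refers to the sampler applied to the prior.*

*Proof* See Appendix C. □

The smallest coefficient in (6) is $a_1$, which is the spectral gap bound that follows from [13].

## Concluding Discussion

The comparison of posterior with prior that [1] develops for matrices holds for operators. Theorem 1 gives it for the Dirichlet energy and Theorem 6 for the two-block sampler, in both cases with no loss in the constants. Theorem 3 shows that the pairing of normal priors with log-concave likelihood functions cannot be enlarged for the underlying variance inequality.

Some questions remain open. With a non-normal hyperprior we have bounded products of eigenvalues, and we do not know whether each $\lambda_j$ is still at most $r_j$. Nor do we know whether the additional sweep in Theorem 8 is needed. All of our results treat $P$ as known.

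## Appendix A: Variance Inequalities

Let $U_t$ be the semigroup of (3) and $\mathcal L=\Delta-Ax\cdot\nabla$ its generator. If $\xi_0$ has law $\pi=f\gamma$, then by reversibility $\xi_t$ has law $\pi_t=(U_tf)\gamma$. We write $\mathcal E_t$ for the energy under $\pi_t$. Three standard facts are used.

**Fact 1** *Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa [16]). Averages of log-convex functions are log-convex, by Hölder's inequality. In particular, $U_t$ preserves both properties.*

**Fact 2** *The polynomial $\mathcal Lx^{\alpha(j)}+\ell_jx^{\alpha(j)}$ contains only monomials of weight less than $\ell_j$. Thus $\mathcal L$ preserves $\mathcal V_j$, and $e^{-t\mathcal L}$ is defined on $\mathcal V_j$ as a matrix exponential. For $\pi=\gamma$, equality holds in (2) for every locally Lipschitz $u$ with $u,|\nabla u|\in L^2(\gamma)$.*

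**Fact 3** *Let $\pi$ have log-concave density $e^{-V}$, and put $L=\Delta-\nabla V\cdot\nabla$. Then*

$$\int(Lu)^2d\pi=\int\Big(\sum_{i,l}(\partial_i\partial_lu)^2+\nabla u^T\,\nabla^2V\,\nabla u\Big)d\pi .$$

*This holds if $\nabla V$ is Lipschitz and $u$ is a polynomial, and also if $V$ is smooth and $u\in C_c^\infty$.*

Fact 3 is Bochner's formula. It follows from $\partial_iLu=L\partial_iu-(\nabla^2V\,\nabla u)_i$ and two integrations by parts.

### Main Arguments

Assume that $f$ is log-concave, fix $\varepsilon>0$, and put $W_t=-\log U_tf$ and $\pi_\infty=\gamma$. The first claim is the construction of [7] in the form that we need.

**Claim 1** *The equation $\partial_tS_t=\nabla W_t(S_t)$, with $S_\varepsilon(x)=x$, defines smooth diffeomorphisms $S_t$ of $\mathbf R^d$ for $t\ge\varepsilon$. They converge pointwise to a homeomorphism $S_\infty$. There is a constant $C$ such that, for $\varepsilon\le s\le t\le\infty$, the map $S_t$ carries $\pi_\varepsilon$ to $\pi_t$ and*

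$$|S_t(x)|\le C(1+|x|),\qquad|S_s(x)-S_s(x')|\le|S_t(x)-S_t(x')|\le C|x-x'|.\tag{7}$$

*Proof* The density $\rho_t$ of $\pi_t$ is a convolution with $N(0,C_t)$, where $C_t=A^{-1}(I-e^{-2tA})$. It is therefore positive and smooth for $t>0$. Moreover $\rho_t(x)e^{x^TC_t^{-1}x/2}$ is a Laplace transform, and so is log-convex. Together with Fact 1 this gives

$$0\le\nabla^2W_t\le C_t^{-1}-A=A(e^{2tA}-I)^{-1}.$$

Since $\int\nabla\rho_t\,dx=0$, we also have $\int\nabla W_t\,d\pi_t=-Ae^{-tA}E\xi_0$. The first moments of $\pi_t$ are bounded. Hence, for $t\ge\varepsilon$ and $c=\min_ia_i$,

$$\|\nabla^2W_t\|\le Ce^{-ct},\qquad|\nabla W_t(x)|\le Ce^{-ct}(1+|x|).$$

These bounds give a global flow of diffeomorphisms. By Gronwall's inequality they also give the upper bounds in (7) and the existence of $S_\infty$. Convexity of $W_t$ makes $|S_t(x)-S_t(x')|^2$ nondecreasing in $t$, which completes (7).

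The Fokker–Planck equation reads $\partial_t\rho_t+\mathrm{div}(\rho_t\nabla W_t)=0$. By Liouville's formula, $\rho_t(S_t)\det\nabla S_t$ is constant in $t$, so $S_t$ carries $\pi_\varepsilon$ to $\pi_t$. This extends to $t=\infty$ by weak convergence. Finally, (7) shows that $S_\infty$ is bi-Lipschitz onto a closed set. That set has full $\gamma$-measure, so it is $\mathbf R^d$. □

We now work in the fixed space $L^2(\pi_\varepsilon)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal C$ be the space of $C^1$ functions $w$ such that $w$ and $\nabla w$ grow at most polynomially. For $v,w\in\mathcal C$ and $\varepsilon\le t<\infty$, put

$$D_t(v,w)=\mathcal E_t(v\circ S_t^{-1},\,w\circ S_t^{-1}),\qquad D_t(w)=D_t(w,w).$$

For $\varepsilon\le t\le\infty$, let $\Pi_{j,t}$ be the orthogonal projection onto $\{p\circ S_t:p\in\mathcal V_j\}$, and let

$$R_{j,t}=I-2\Pi_{j,t}.$$

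Each $R_{j,t}$ is an isometry. By (7) it preserves $\mathcal C$ when $t$ is finite.

**Claim 2** *For $w\in\mathcal C$, the functions $D_t(w)$ and $\|\Pi_{j,t}w\|^2$ are continuously differentiable in $t$, and*

$$\frac d{dt}D_t(w)\le0,\qquad\frac d{dt}\|\Pi_{j,t}w\|^2=\frac12\big[D_t(w)-D_t(R_{j,t}w)\big].\tag{8}$$

*Proof* Let $J_t$ be the Jacobian matrix of $S_t$. Then

$$D_t(w)=\int\nabla w^T(J_t^TJ_t)^{-1}\nabla w\,d\pi_\varepsilon,\qquad\partial_t(J_t^TJ_t)=2J_t^T\,\nabla^2W_t(S_t)\,J_t\ge0 .$$

The matrices $J_t$, $J_t^{-1}$ and $\nabla^2W_t$ are bounded, so we may differentiate under the integral. This proves the first assertion.

For the second, put $b_{i,t}=e^{-t\mathcal L}x^{\alpha(i)}$ and $e_{i,t}=b_{i,t}\circ S_t$ for $i\le j$. By Fact 2 the $e_{i,t}$ form a basis of the range of $\Pi_{j,t}$. The chain rule gives

$$\partial_te_{i,t}=-(L_tb_{i,t})\circ S_t,\qquad L_t=\mathcal L-\nabla W_t\cdot\nabla=\Delta+\nabla\log\rho_t\cdot\nabla .$$

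These derivatives are bounded by a polynomial, locally uniformly in $t$. They are therefore also continuous derivatives in $L^2(\pi_\varepsilon)$. Integration by parts under $\pi_t$ gives

$$\langle\partial_te_{i,t},v\rangle=D_t(e_{i,t},v)\qquad(v\in\mathcal C).$$

Let $G$ be the Gram matrix of the $e_{i,t}$, let $z_i=\langle e_{i,t},w\rangle$, and let $c=G^{-1}z$. Writing $\Pi=\Pi_{j,t}$, we have $\Pi w=\sum_ic_ie_{i,t}$ and $\|\Pi w\|^2=z^TG^{-1}z$. Hence

$$\frac d{dt}\|\Pi w\|^2=2c^T\dot z-c^T\dot Gc=2D_t(\Pi w,w)-2D_t(\Pi w,\Pi w)=2D_t(\Pi w,w-\Pi w).$$

Since $w=(w-\Pi w)+\Pi w$ and $R_{j,t}w=(w-\Pi w)-\Pi w$, the last expression is the one in (8). □

Fix $n\ge1$, put $\delta_j=\ell_{j+1}-\ell_j\ge0$, and define

$$q_t(w)=D_t(w)-\sum_{j<n}\delta_j\|w-\Pi_{j,t}w\|^2,\qquad m_t=\inf_{w\in\mathcal C,\ \|w\|=1}q_t(w).$$

Note that $m_t\ge-\ell_n$.

**Claim 3** *For every finite $t_1\ge\varepsilon$ we have $m_\varepsilon\ge m_{t_1}$.*

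*Proof* At a given time the projections $\Pi_{j,t}$ have nested ranges, so they commute. The sum in the definition of $q_t$ is therefore unchanged when $w$ is replaced by $R_{j,t}w$. Thus (8) gives

$$\frac d{dt}q_t(w)\le\frac12\sum_{j<n}\delta_j\big[q_t(w)-q_t(R_{j,t}w)\big].$$

Let $m_*=\inf_{\varepsilon\le t\le t_1}m_t$, which is finite. If $\|w\|=1$ and $t\in[\varepsilon,t_1]$, then $q_t(R_{j,t}w)\ge m_*$. Consequently

$$\frac d{dt}\big(q_t(w)-m_*\big)\le\frac{\ell_n}2\big(q_t(w)-m_*\big).$$

Integrating from $t$ to $t_1$ yields

$$m_{t_1}-m_*\le q_{t_1}(w)-m_*\le e^{\ell_nt_1/2}\big(q_t(w)-m_*\big).$$

The infimum of the right side over $t$ and $w$ is zero. Hence $m_{t_1}\le m_*\le m_\varepsilon$. □

**Claim 4** $\liminf_{t\to\infty}m_t\ge0$.

*Proof* Let $w\in\mathcal C$ and $\tilde w=w\circ S_\infty^{-1}$. By Claim 1, the map $\Theta=S_t\circ S_\infty^{-1}$ is 1-Lipschitz and carries $\gamma$ to $\pi_t$. Since $\tilde w=(w\circ S_t^{-1})\circ\Theta$, the chain rule and Fact 2 give

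$$D_t(w)\ge\int|\nabla\tilde w|^2d\gamma\ge\sum_{j<n}\delta_j\|w-\Pi_{j,\infty}w\|^2 .$$

It follows that $m_t\ge-\sum_{j<n}\delta_j\|\Pi_{j,t}-\Pi_{j,\infty}\|_{op}$. By (7) and dominated convergence, the functions $S_t^{\alpha(i)}$ converge in $L^2(\pi_\varepsilon)$ to the linearly independent functions $S_\infty^{\alpha(i)}$. The projections therefore converge in operator norm. □

*Proof of Theorem 1* Claims 3 and 4 give $m_\varepsilon\ge0$. Thus every compactly supported $C^1$ function $u$ satisfies

$$\sum_{j<n}\delta_j\min_{p\in\mathcal V_j}\int(u-p)^2d\pi_\varepsilon\le\int|\nabla u|^2d\pi_\varepsilon .$$

As $\varepsilon\downarrow0$, $\pi_\varepsilon$ converges weakly to $\pi$ and all moments converge. The Gram matrices of monomials under $\pi$ are nonsingular. The inequality therefore holds for $\pi$, where its left side equals $\sum_i\min(\ell_i,\ell_n)c_i(u)^2$. Letting $n\to\infty$ proves (2) for such $u$.

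For general $u$ with $\mathcal E(u)<\infty$, apply (2) to $\chi(x/R)u(x)$, where $\chi\in C_c^\infty$ equals one near the origin. Then let $R\to\infty$ and use Fatou's lemma. □

### Theorem 2

*Proof of Theorem 2* The hypotheses imply that $\nabla V$ is Lipschitz and that $\nabla^2V\le A$ almost everywhere. We prove the inequality on $\mathcal V_n$ by induction on $n$, the case $n=0$ being trivial.

Constants affect neither side, so let $u=\sum_{j=1}^nc_jp_j$. Let $\mathbf D$ be the matrix $(\mathcal E(p_j,p_k))_{j,k=1}^n$. Each $\partial_iu$ belongs to $\mathcal V_{n-1}$. Bessel's inequality, Fact 3 and the induction hypothesis give, in turn,

$$|\mathbf Dc|^2\le\|Lu\|^2\le\sum_{i}\big[\mathcal E(\partial_iu)+a_i\|\partial_iu\|^2\big]\le\sum_i\sum_{j\ge0}(\ell_j+a_i)\,c_j(\partial_iu)^2 ,$$

with norms taken in $L^2(\pi)$.

For $s\ge0$ put $u^s=\sum_{\ell_j>s}c_jp_j$. The polynomial $\partial_i(u-u^s)$ contains only monomials of weight at most $s-a_i$. Hence $c_j(\partial_iu)=c_j(\partial_iu^s)$ whenever $\ell_j+a_i>s$, and so

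$$|\mathbf Dc|^2\le\sum_i\int_0^\infty\sum_{j:\,\ell_j+a_i>s}c_j(\partial_iu^s)^2\,ds\le\int_0^\infty\mathcal E(u^s)\,ds=\sum_{j,k=1}^n\min(\ell_j,\ell_k)\,\mathbf D_{jk}c_jc_k .$$

Write $\mathbf D=\mathrm{diag}(\ell_1,\dots,\ell_n)+\mathbf F$. Since $c$ is arbitrary, the last inequality becomes

$$\big(\max(\ell_j,\ell_k)\,\mathbf F_{jk}\big)_{j,k}\le-\mathbf F^2\le0 .$$

The matrix with entries $1/\max(\ell_j,\ell_k)=\min(1/\ell_j,1/\ell_k)$ is positive semi-definite, being a covariance matrix of Brownian motion. Multiplying by it entrywise and applying the Schur product theorem gives $\mathbf F\le0$. This is the desired inequality on $\mathcal V_n$. □

### Theorem 3

*Proof of Theorem 3* For item 1, make an affine change so that the prior has mean zero and variance-covariance matrix $I$. Expectations below are under the prior.

The Hessian of $\theta\mapsto\log E\,e^{\theta\cdot\beta-\varepsilon|\beta|^2}$ is a posterior variance-covariance matrix for a bounded log-concave likelihood function. It is therefore at most $I$. Expanding around $\theta=0$ and letting $\varepsilon\downarrow0$ gives

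$$E\,e^{\theta\cdot\beta}\le e^{|\theta|^2/2}.\tag{9}$$

Next take orthonormal vectors $v,w$ and $r>0$, and put $W=\cosh(r\,w\cdot\beta)$. Under the likelihood function $e^{-\varepsilon W}$, the posterior variance of $v\cdot\beta$ has right derivative $-Cov((v\cdot\beta)^2,W)$ at $\varepsilon=0$. This derivative cannot be positive, so

$$E[(v\cdot\beta)^2\cosh(r\,w\cdot\beta)]\ge E\cosh(r\,w\cdot\beta).$$

Let $m(r)$ be the average of $E\,e^{\theta\cdot\beta}$ over the sphere $|\theta|=r$. Average the last inequality over uniformly distributed orthonormal pairs $(v,w)$. The right side becomes $m(r)$. The left side becomes the second derivative of $\theta\mapsto m(|\theta|)$ in a direction orthogonal to $\theta$, which is $m'(r)/r$.

Since $m(0)=1$, it follows that $m(r)\ge e^{r^2/2}$. By continuity, equality holds in (9) for every $\theta$, and the prior is normal.

For item 2, let $f_\varepsilon$ be the convolution of $f$ with $N(0,\varepsilon I)$. Under the prior $N(\nu,\varepsilon I)$,

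$$\nabla^2\log f_\varepsilon(\nu)=\varepsilon^{-2}\big(Var(\beta\mid\mathbf y)-\varepsilon I\big)\le0 .$$

Thus $f$ is a pointwise limit of log-concave functions. □

## Appendix B: Operator Inequalities

*Proof of Theorem 4* Define $u_t$ by $u_t(\xi_t)=E[\varphi(\xi_0)\mid\xi_t]$. Let $c_{i,t}$ be its coefficients in the orthonormal polynomials of $\pi_t$. Let $v_{j,t}$ be its projection onto $\mathcal V_j$ in $L^2(\pi_t)$, and put $N_j(t)=\sum_{i\le j}c_{i,t}^2$. We first show that

$$N_j'(t)=-2\,\mathcal E_t(v_{j,t}).\tag{10}$$

With $b_{i,t}=e^{-t\mathcal L}x^{\alpha(i)}$ for $i\le j$, Itô's formula shows that the processes $b_{i,t}(\xi_t)$ are square integrable martingales. Their Gram matrix $G$ satisfies $\dot G_{il}=2\mathcal E_t(b_{i,t},b_{l,t})$, and the numbers $z_i=E[\varphi(\xi_0)b_{i,t}(\xi_t)]$ do not depend on $t$. We have $N_j=z^TG^{-1}z$ and $v_{j,t}=\sum_i(G^{-1}z)_ib_{i,t}$. This proves (10), and shows that $N_j$ is continuous on $[0,1]$.

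Fix $n$. Put $\omega_j(t)=e^{-2(1-t)\ell_j}$ for $j\le n$ and $\omega_{n+1}=0$, and define

$$\Phi(t)=\sum_{j=0}^n\omega_j\,c_{j,t}^2=\sum_{j=0}^n(\omega_j-\omega_{j+1})N_j .$$

Since $\omega_j'=2\ell_j\omega_j$, (10) and summation by parts give

$$\Phi'(t)=-2\sum_{j=0}^n(\omega_j-\omega_{j+1})\Big[\mathcal E_t(v_{j,t})-\sum_{i\le j}\ell_i\,c_{i,t}^2\Big].$$

All the differences $\omega_j-\omega_{j+1}$ are nonnegative. If $f$ is log-concave, Theorem 1 applies to $\pi_t$ by Fact 1. Each bracket is then nonnegative, so $\Phi(1)\le\Phi(0)$. If $f$ is log-convex, then $\pi_t$ is log-concave and $U_tf$ is log-convex. Theorem 2 then gives $\Phi(1)\ge\Phi(0)$.

As $n\to\infty$, we have $\Phi(1)\to E\,u_1(\xi_1)^2$ and $\Phi(0)\to\sum_je^{-2\ell_j}c_j(\varphi)^2$. □

The next argument is a continuous analogue of Horn's inequality for products of singular values [17].

*Proof of Theorem 5* Reweight the law of the stationary process on $[0,1]$ by $f(\xi_0)g(\xi_1)$. Under the new law, $\xi_t$ has distribution $\pi^*_t=(U_tf)(U_{1-t}g)\gamma$, to which Theorem 1 applies.

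First let $\varphi_0,\dots,\varphi_k$ be arbitrary bounded functions, and put $u_{i,t}=U_t(f\varphi_i)/U_tf$ for $t>0$. These functions are bounded and smooth. Under the new law, $u_{i,t}(\xi_t)$ is the conditional expectation of $\varphi_i(\xi_0)$ given $(\xi_s)_{t\le s\le1}$. It is therefore a bounded continuous martingale in reversed time.

Its quadratic covariations can be computed by Itô's formula under the stationary law, which is reversible. They are unchanged by an absolutely continuous change of measure. Hence the Gram matrix $G(t)$ of the $u_{i,t}$ in $L^2(\pi_t^*)$ satisfies

$$G(s)-G(t)=2\int_s^tF(\tau)\,d\tau,\qquad F_{il}(\tau)=\int\nabla u_{i,\tau}\cdot\nabla u_{l,\tau}\,d\pi^*_\tau\qquad(0<s<t\le1).$$

Let $G(0)$ be the Gram matrix of the $\varphi_i$. By Jensen's inequality, $G(1)\le G(s)\le G(0)$.

Suppose that $G(1)$ is nonsingular. For $0<t<1$, take an orthonormal basis $e_0,\dots,e_k$ of the span of the $u_{i,t}$. Theorem 1 gives

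$$\mathrm{Tr}\big(G(t)^{-1}F(t)\big)=\sum_{i=0}^k\int|\nabla e_i|^2d\pi_t^*\ge\sum_j\ell_j\sum_{i=0}^kc_j(e_i)^2\ge\ell_0+\dots+\ell_k .$$

The last step holds because the inner sums lie in $[0,1]$ and add up to $k+1$. Now integrate $(\log\det G)'=-2\,\mathrm{Tr}(G^{-1}F)$ over $[s,1]$ and let $s\downarrow0$. This gives

$$\det G(1)\le e^{-2(\ell_0+\dots+\ell_k)}\det G(0).$$

The bound is trivial if $G(1)$ is singular. By continuity it extends from bounded to square integrable functions. □

## Appendix C: Proofs Related to Correlation Structures

### Proof of Lemma 1

Consider the normal model with likelihood function $e^{-\beta^TM\beta/2}$ and with $g=1$. The actual posterior has density proportional to $h_M(\beta)g(\mu)$ with respect to the posterior of this model. We first compute under the latter.

Put $z_i=w_i^T(\tilde P_0\mu-P_0\nu)$ for $i\le m_2$. We have

$$\mu\mid\beta\sim N\big(\tilde P_0^{-1}(P_0\nu+X^TP\beta),\ \tilde P_0^{-1}\big),$$

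so $z=s+\zeta$, where $\zeta$ is standard normal and independent of $\beta$. The marginal precision of $\mu$ is $\tilde P_0-X^TP(P+M)^{-1}PX$. Hence the $z_i$ are independent with variances $1/(1-\theta_i)$, and the $s_i$ are independent with variances $\theta_i/(1-\theta_i)$.

Let $\bar s_i$ be the common mean of $s_i$ and $z_i$. For $i\le d$ define

$$x_i=\sqrt{\frac{1-\theta_i}{a_i\theta_i}}\,(s_i-\bar s_i),\qquad x_i'=\sqrt{\frac{1-\theta_i}{a_i}}\,(z_i-\bar s_i).$$

Then $x\sim\gamma$ and $x_i'=e^{-a_i}x_i+\sqrt{(1-e^{-2a_i})/a_i}\ \zeta_i$. By (3), $(x,x')$ has the stationary law of $(\xi_0,\xi_1)$.

Write $\beta=Bx+\eta$, where $B$ is a matrix and $\eta$ is a possibly degenerate normal vector independent of $x$. Put $\eta'=(z_i)_{i>d}$. Then $\eta$, $\eta'$ and $(x,x')$ are independent, and $\mu$ is an affine function of $(x',\eta')$. Reweighting by $h_M(Bx+\eta)\,g(\mu(x',\eta'))$ proves items 1 and 2, with

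$$\tilde f(x)\propto E\,h_M(Bx+\eta),\qquad\tilde g(x')\propto E\,g(\mu(x',\eta')).$$

Items 3 and 4 follow from Fact 1. In the log-convex case $\tilde f$ is finite everywhere, because the set on which it is finite is convex and has full measure. □

### Proof of Theorem 7

By item 1 of Lemma 1, $K$ vanishes on the orthogonal complement of the functions of $x$. On functions of $x$, Theorem 5 gives

$$\det\big(\langle\varphi_i,K\varphi_l\rangle\big)_{i,l=0}^n\le r_0(M)\cdots r_n(M)$$

for every orthonormal family.

If $K$ were not compact, we would have $K\ge cI$ on an infinite-dimensional subspace, for some $c>0$. Then $c^{n+1}\le r_0\cdots r_n$ for every $n$, which is impossible because $r_j\to0$. So $K$ is compact, and choosing eigenfunctions for the $\varphi_i$ proves the first inequality in (5).

For nonincreasing nonnegative sequences, domination of all partial products implies domination of the partial sums of $k$th powers [17, Chapter II]. Finally,

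$$\sum_jr_j(M)^k=\prod_{i\le d}(1-\theta_i^k)^{-1}=|I-\mathcal P(M)^k|^{-1}.\qquad\square$$

### Proof of Theorem 8

We use the duality argument based on Bochner's formula, as in [18]. First suppose that each $f_i=e^{-W_i}$ is smooth and positive. The posterior $\pi$ then has density $e^{-V}$ with

$$\nabla^2V=\Lambda+\mathrm{diag}(\nabla^2W_1,\dots,\nabla^2W_m).$$

Write $L=\sum_iL_i$, where $L_i=\Delta_i-\nabla_iV\cdot\nabla_i$ acts on block $i$. Let $w\in C_c^\infty$ and $v=-Lw$. Since $E_iL_iw=0$,

$$\langle u,v\rangle^2=\Big(\sum_i\langle u-E_iu,L_iw\rangle\Big)^2\le\langle u,Hu\rangle\sum_i\|L_iw\|^2 .$$

Apply Fact 3 to each conditional law and also to $\pi$, and subtract. The terms involving $\nabla^2W_i$ cancel, and the second derivatives of $w$ across different blocks occur only in $\|Lw\|^2$. Therefore

$$\sum_i\|L_iw\|^2\le\|v\|^2+\int\nabla w^T(I-\Lambda)\nabla w\,d\pi\le\|v\|^2+(1-a_1)\mathcal E(w).$$

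By Theorem 1 and the Cauchy–Schwarz inequality,

$$\mathcal E(w)=\sum_{j\ge1}c_j(w)c_j(v)\le\mathcal E(w)^{1/2}\Big(\sum_{j\ge1}c_j(v)^2/\ell_j\Big)^{1/2}.$$

With $b_j=1+(1-a_1)/\ell_j$, we conclude that

$$\langle u,v\rangle^2\le\langle u,Hu\rangle\sum_{j\ge1}b_j\,c_j(v)^2 .$$

The functions $Lw$ with $w\in C_c^\infty$ are dense among the centered functions in $L^2(\pi)$ [18]. The $b_j$ are bounded, so the inequality holds for every centered $v$. Taking $c_j(v)=c_j(u)/b_j$ gives (6).

In general, convolve each $f_i$ with $N(0,\varepsilon I)$. The resulting functions are smooth, positive and log-concave. They converge almost everywhere as $\varepsilon\downarrow0$, and they have a common bound by the exponential of an affine function. The posteriors therefore converge in total variation, together with all their moments.

For bounded $u$, each $c_j(u)$ then converges. So does

$$\langle u,Hu\rangle=\sum_i\inf_{h_i}\int(u-h_i)^2d\pi,$$

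where $h_i$ ranges over the functions that do not depend on block $i$ and are bounded by $\sup|u|$. Fatou's lemma gives (6) for bounded $u$, and continuity extends it to $L^2(\pi)$.

The min-max principle and (6) give $\tau_j\le b_j\le1+1/\ell_j$. Under the prior, each block has conditional variance-covariance matrix $I$. The Gaussian Poincaré inequality and Fact 2 then give $\langle u,Hu\rangle\le\mathcal E(u)\le\ell_j\|u\|^2$ for $u\in\mathcal V_j$. Hence $\tau_j^{\mathrm{prior}}\ge1/\ell_j$, which completes the proof. □
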